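# Deadlines Beyond Induction: TPTL-DIST Derives No Linear Time Bound for Election in Rings of Symbolic Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** TPTL-DIST is a sequent calculus for real-time distributed systems. Its time expressions have addition, and its induction rule accepts arbitrary formulas. We show that it can miss a deadline by more than any constant factor. Suppose that each agent of a ring owns a slot, one message delay long, in a frame of length $F$. The classical election algorithm then finds a leader by time $F$, in every world structure of the logic. Yet when $F$ is a variable, the calculus derives neither this deadline nor any other time expression, even if termination is assumed and all of Presburger arithmetic is added.

The proof builds a model of Presburger arithmetic with full induction in which $[0,N)$ is in definable bijection with an interval longer than every standard multiple of $N$. Hence induction without multiplication does not prove the weak pigeonhole principle for $kN$ pigeons, for any constant $k$. The method also gives an underivable quantifier-free sequent that is valid over $\mathbb N$: three periodic heartbeats that coincide pairwise coincide all together. Finally, in the first-order theory for which we prove these lower bounds, one axiom about lists of agents restores the deadline $F$.

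**Keywords:** Temporal Logic, Real-Time, Distributed Systems, Induction, Weak Pigeonhole Principle

## 1 Introduction

The timing guarantees of token rings, time-triggered buses and broadcast protocols depend on the size of the system. Such a guarantee should be verified once, with the size left as a parameter. When the exact bound is hard to prove, one usually settles for a constant multiple of it.

Enríquez Mendoza, Speight and Rahli [1] introduced TPTL-DIST for proofs about real-time protocols. They prove its calculus sound, derive a deadline of two message delays for a forwarding protocol, and automate derivations in Agda. They also specify leader election in a ring [2], and argue by induction on time that its election phase ends after $N$ steps when there are $N$ agents [1, Appx. A.1]. They leave the automation of this example to future work.

We show that this bound has no derivation when $N$ is a variable, and that the same holds for $2N$, $100N$ and every other linear bound. The obstacle therefore cannot be removed by a better proof search or a better invariant.

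The reason is that induction with addition cannot show that an array has as many cells when counted by rows as when counted by columns. We construct a model of time in which the two counts differ by an infinite factor. In it, the agents $0,\dots,N-1$ can be arranged in a ring that takes longer than every standard multiple of $N$ to traverse.

**Contributions.** Our lower bounds hold for a first-order theory $\mathsf{PrI}$ that contains the calculus, Presburger arithmetic, and induction for all formulas.

- $\mathsf{PrI}$ does not refute the existence of an injection from $[0,kN)$ into $[0,N)$ with $N>0$, for any constant $k$ (Thm. 1).
- Ring election has the valid deadline $F$, the symbolic length of a frame with one slot per agent (Lem. 1). No time expression is a derivable deadline (Thm. 2).
- Quorum intersection for symbolic sizes is underivable, even when both quorums are as large as the system (Cor. 1).
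- A quantifier-free sequent about three periodic heartbeats is valid over $\mathbb N$ but underivable (Thm. 3).
- $\mathsf{PrI}$ proves the deadline $F$ once it has an axiom stating that an agent can be added to a list (Thm. 4).

These results concern single derivations with symbolic parameters. They do not exclude a separate derivation for each ring size, or a semantic proof in Agda, and they do not affect the theorems and lemmas of [1].

## 2 Related Work

**Temporal logics with arithmetic.** Validity in TPTL with addition is highly undecidable over $\mathbb N$ [4], so every sound effective calculus misses some sequent valid over $\mathbb N$. This does not tell us whether ordinary protocol properties are missed. Non-standard models of time are an established tool for such questions [5]. In particular, Biró and Sain [6] showed that Peano time proves more partial correctness assertions than Presburger time. Berardi and Tatsuta [7] used a non-standard model to separate inductive from cyclic proofs. We follow this general strategy.

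**The pigeonhole principle.** The closest lower bounds come from proof complexity. Ajtai [8] showed that bounded induction with an uninterpreted relation does not prove the pigeonhole principle for $n+1$ pigeons and $n$ holes. The underlying bounded-depth Frege lower bound was extended to $(1+1/\mathrm{polylog}\,n)\,n$ pigeons in [9]. Published bounds of this kind do not reach $2n$ pigeons (see [10] for a recent account). With multiplication and the function $n^{\log n}$, the principle for $2n$ pigeons is provable [11].

Independence for many more pigeons is known when the quantifier complexity of induction formulas is restricted [12], but TPTL-DIST has no such restriction. Meir [13] constructed a definably complete structure, without addition, in which a closed, bounded, discrete set has a definable injection into itself that misses one point.

**Linear arithmetics.** Presburger arithmetic with multiplication by fixed non-standard scalars was studied by Penzin [14] and by Glivický and Pudlák [15]. The theories in [15] have an axiom saying that scalars commute, and our model exploits the failure of commutation. The elimination argument in Lem. 3 adapts Cooper's method [16] and its versions for parametric coefficients [17].

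**Summary.** To our knowledge, Thm. 1 is the first independence result for $2n$ or more pigeons that allows both addition and arbitrary induction formulas. Unlike [8,9], it does not allow multiplication, and it gives no lower bound for Frege systems. In return it excludes every constant factor, which is what a lower bound for all time expressions requires.

## 3 TPTL-DIST with Arithmetic

### 3.1 Syntax and Semantics

We recall what we need from [1], writing $+,<,\le,=$ for its operations on time. A *world structure* is a commutative monoid with a total preorder $\le$ and a predecessor relation $\triangleleft$. Addition is monotone, $0$ is least, and $u\le v$ holds iff $u<v$ or $u=v$. The remaining axioms include well-founded induction. The standard world structure is $\mathbb N$, with $u\triangleleft v$ iff $v=u+1$.

*Time expressions* are built from variables, $0$ and $+$. Formulas quantify over agents, finite lists of agents, and data. The atoms $\mathtt{send}$, $\mathtt{recv}$, $\mathtt{internal}$ and $\mathtt{correct}$ depend on time. Comparisons of time expressions, membership $i\in A$, and $\mathtt{size}(A,n)$ for a numeral $n$ do not. As in [1, Appx. A], we allow further time-independent symbols on agents and data. We write $i=j$ for $i\in[j]$.

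The semantics assigns to a formula $\varphi$ and a time $t$ a first-order formula $\varphi[t]$. It adds the argument $t$ to time-dependent atoms and commutes with connectives and quantifiers. For until, next and freeze, after renaming bound variables apart, it is
$$
\begin{aligned}
(\varphi\,\mathbf U\,\psi)[t]&:=\exists u\ge t.\ \psi[u]\wedge\forall v.\,(t\le v<u\to\varphi[v]),\\
(\bigcirc\varphi)[t]&:=\exists u.\ t\triangleleft u\wedge\varphi[u],\\
(x\cdot\varphi)[t]&:=\varphi[t]\text{ with }t\text{ substituted for }x.
\end{aligned}
$$
The past operators are the mirror images of these. The operators $\Diamond$ and $\Box$ are defined as usual, and $\blacktriangleleft$ means "at some strictly earlier time". The formula $\Diamond_D\varphi$ holds at $t$ iff $\varphi$ holds somewhere in $[t,t+D]$.

A formula in a sequent is annotated with a time, or with an interval throughout which it holds. Unannotated formulas are evaluated at $0$. A sequent thus denotes the universal closure of a first-order implication, and we identify it with this sentence. Our metatheory is classical.

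### 3.2 Election Example

Let $\mathtt{out}(i,d)$ abbreviate $\mathtt{send}(i,d,[\mathtt{nhbr}(i)])$. Free agent, list and data variables below are universally quantified. The algorithm of [1, Appx. A.1] is:

$$\mathtt{out}(i,\mathtt{Propose}(i))\tag{1}$$

$$\begin{aligned}\Box\big(\mathtt{recv}(i,\mathtt{Propose}(k),j)\to{}&(k>i\to\mathtt{out}(i,\mathtt{Propose}(k)))\\ {}\wedge{}&(i>k\to\mathtt{out}(i,\mathtt{Propose}(i)))\big)\end{aligned}\tag{2}$$

$$\Box\big(\mathtt{recv}(i,\mathtt{Propose}(i),j)\to\mathtt{out}(i,\mathtt{Elected}(i))\big)\tag{3}$$

$$\Box\big(\mathtt{recv}(i,\mathtt{Elected}(k),j)\wedge k>i\to\mathtt{out}(i,\mathtt{Elected}(k))\big)\tag{4}$$

Extra hypotheses only strengthen a lower bound. We therefore assume both network models of [1], namely synchrony with delay $T$ and lockstep, as well as the liveness of the algorithm:

$$\Box\big(\mathtt{send}(i,d,A)\to\Diamond_T(j\in A\to\mathtt{recv}(j,d,i))\big)\tag{5}$$

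$$\Box\big(\mathtt{send}(i,d,[j])\to\bigcirc\,\mathtt{recv}(j,d,i)\big)\tag{6}$$

$$\exists j,k.\ \Diamond\,\mathtt{recv}(i,\mathtt{Elected}(k),j)\tag{7}$$

Let $\mathit{Ring}$ consist of eqs. (1)–(7) and formulas stating that:

- $>$ is a strict total order on agents with a greatest element;
- $\mathtt{nhbr}$ is a bijection;
- some list contains every agent;
- every non-empty list closed under $\mathtt{nhbr}$ contains every agent.

Since $\mathtt{size}$ accepts only numerals, a symbolic bound on the number of agents has to relate agents to times. We do this as in time-division scheduling. Let $\mathtt{slot}(i)$ abbreviate $\mathtt{internal}(i,\mathtt{Slot})$, and let $\mathit{Frame}$ consist of $0<T$ and

$$\Diamond\,x\cdot(\mathtt{slot}(i)\wedge x+T\le F)\tag{8}$$

$$\Box\,x\cdot\big(\mathtt{slot}(i)\to\Box\,y\cdot(\mathtt{slot}(j)\wedge y<x+T\to i=j)\big).\tag{9}$$

Here $F$ and $T$ are time variables. Over $\mathbb N$ with $T=1$, these formulas give the agents distinct numbers below $F$. For a time expression $D$, let $\mathit{Deadline}(D)$ be the sequent
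$$\mathit{Ring},\ \mathit{Frame}\ \vdash\ \Diamond_D\,\exists i,j.\ \mathtt{recv}(i,\mathtt{Propose}(i),j).$$

**Lemma 1.** *$\mathit{Deadline}(F)$ is valid in every world structure.*

*Proof.* Some list contains every agent, so there are finitely many agents. We use finiteness only through the following property of relations $R$ on agents.

> **(Fin)** If every $i$ has some $j$ with $R(i,j)$, and no $j$ has two different $i$ with $R(i,j)$, then every $j$ has some $i$ with $R(i,j)$.

Suppose that no agent receives its own proposal by time $F$. Let $g$ be the greatest agent. Let $S_t$ be the set of agents $i$ such that $\mathtt{out}(i,\mathtt{Propose}(g))$ holds at some time $\le t$. These sets increase with $t$, and they contain $g$ by eq. (1).

Let $x+T\le F$ and $i\in S_x$. By eq. (5), $\mathtt{nhbr}(i)$ receives $\mathtt{Propose}(g)$ by time $x+T$. It is therefore not $g$, and by eq. (2) it lies in $S_{x+T}$. If $S_{x+T}=S_x$, then the map that is $\mathtt{nhbr}$ on $S_x$ and the identity elsewhere is injective and misses $g$. This contradicts (Fin), so $S_{x+T}\setminus S_x$ is non-empty.

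Define $R(i,j)$ to hold if $j\in S_{x+T}\setminus S_x$ for some time $x$ at which $\mathtt{slot}(i)$ holds. By eq. (8) and the previous paragraph, every $i$ has such a $j$. If distinct agents have slots at $x\le x'$, then $x+T\le x'$ by eq. (9), so the two corresponding set differences are disjoint. But no $i$ satisfies $R(i,g)$, which contradicts (Fin). ∎

### 3.3 From Sequents to Arithmetic

Let $\mathsf{PrI}$ be the classical first-order theory with equality, with sorts for time, agents, lists and data, and with the following axioms. Its signature may contain any further symbols, and $u\triangleleft v$ abbreviates $v=u+1$.

- **(Pr)** All sentences true in $(\mathbb N,0,1,+,<)$.
- **(Ind)** $\forall x.(\forall y<x.\,\theta(y))\to\theta(x)$ implies $\forall x.\,\theta(x)$, for every formula $\theta$ of the whole signature, with parameters.
- **(List$_n$)** For each $n\in\mathbb N$: $\ j\in[i_1,\dots,i_n]\leftrightarrow\bigvee_r j=i_r$, and $\mathtt{size}(A,n)\leftrightarrow\exists i_1,\dots,i_n.\ A=[i_1,\dots,i_n]$.

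**Lemma 2.** *Every sequent derivable in TPTL-DIST is a theorem of $\mathsf{PrI}$.*

*Proof.* We use induction on derivations, going through the primitive rules of [1, Appx. B]. A judgement that an annotation is non-empty is read as the existence of a time in it.

After unfolding $\varphi[t]$, the propositional, structural, quantifier, temporal, freeze and interval rules, and excluded middle, are first-order inferences about a linear order. Their fresh variables are eigenvariables. The membership rule follows from (List$_n$). The comparison rules express first-order world axioms, which hold in $\mathbb N$ and so belong to (Pr).

The induction rule infers $\Gamma\vdash\varphi^{x}$ from $\Gamma,(x\cdot\varphi)^{[0,x)}\vdash\varphi^{x}$, where $x$ is not free in $\Gamma$. Put $\theta(x):=\varphi[x]$. Then $(x\cdot\varphi)[y]$ is $\theta(y)$, so the rule follows from (Ind).

Derived rules add nothing. (The premise of the derived right rule for bounded $\Box$ is printed in [1, Appx. B] with annotation $t$. We read it with the fresh variable, as soundness requires.) ∎

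We prove all our lower bounds for $\mathsf{PrI}$. They therefore survive the addition to the calculus of any theorems of $\mathsf{PrI}$, including all laws of addition and order that hold in $\mathbb N$.

## 4 A Non-Standard Model of Time

### 4.1 Tame Relations

Let ${}^*\mathbb Z\subseteq{}^*\mathbb Q$ be the ultrapowers of $\mathbb Z\subseteq\mathbb Q$ by a non-principal ultrafilter on $\mathbb N$. Let
$$G:={}^*\mathbb Q\times{}^*\mathbb Z,$$
with componentwise addition and the lexicographic order, and let $W$ be its non-negative part. We identify $z\in{}^*\mathbb Z$ with $(0,z)$, so that $1$ is the least positive element of $G$. For positive $m\in{}^*\mathbb Z$, we write $x\equiv_m y$ if the second coordinates of $x$ and $y$ are congruent modulo $m$.

A subset of $G^n$ is *internal* if it is an ultraproduct of sets, and *hyperfinite* if it is an ultraproduct of finite sets. We use the following consequences of Łoś's theorem.

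- Internal relations are closed under first-order definitions.
- Bounded intervals of ${}^*\mathbb Z$ are hyperfinite.
- Hyperfinite sets are closed under finite unions, finite products, internal subsets and internal images.
- A non-empty hyperfinite subset of $G$ has a least and a greatest element.

Fix $a,b\in{}^*\mathbb Z$, both larger than every standard integer, and define
$$\lambda(q,z):=(aq,\,bz).$$
A standard polynomial $p$ with integer coefficients acts on $G$ as $p(\lambda)$. For $x=(q,z)$ we write
$$px:=(p(a)\,q,\ p(b)\,z).$$
Both $p(a)$ and $p(b)$ have the sign of the leading coefficient of $p$. Hence, for $p\ne0$, the additive map $x\mapsto px$ is strictly increasing or strictly decreasing. This is where we need $a$ and $b$ to be infinite. We do not need them to be equal.

A *form* is a map $\ell(\bar x)=p_1x_1+\dots+p_nx_n$. A *test* is a triple $(\Lambda,C,m)$, where $\Lambda$ is a finite set of forms, $C\subseteq G$ is hyperfinite, and $m\in{}^*\mathbb Z$ is positive. Tuples $\bar x$ and $\bar x'$ *agree* on the test if

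- $x_i\equiv_m x_i'$ for all $i$, and
- $\ell(\bar x)-c$ and $\ell(\bar x')-c$ have the same sign (negative, zero or positive) for all $\ell\in\Lambda$ and $c\in C$.

A set $X\subseteq G^n$ is *tame* if it is internal and, for some test, any two tuples that agree on the test are both in $X$ or both outside it.

The order and the graphs of $+$ and $\lambda$ are tame. So is every hyperfinite $X\subseteq G^n$: take the coordinate maps as forms, and all coordinates of members of $X$ as constants. Tame sets are closed under adding, permuting and identifying variables. They are also closed under Boolean operations, by taking the unions of the sets $\Lambda$ and $C$ and the product of the moduli.

### 4.2 Induction

**Lemma 3.** *(i) Every non-empty tame subset of $W$ has a least element. (ii) The projection of a tame subset of $G^{n+1}$ to $G^n$ is tame.*

*Proof.* Let $X\subseteq G^{n+1}$ be tame with test $(\Lambda,C,m)$, and write its tuples as $(\bar x,y)$. Enlarging $\Lambda$ or $C$ does no harm, so assume that $y\in\Lambda$ and $0\in C$.

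*Normalisation.* Let $\Lambda_0$ consist of the forms in $\Lambda$ in which $y$ has coefficient zero. Let $p_1,\dots,p_k$ be the coefficients of $y$ in the other forms, and let $p=\pm p_1\cdots p_k$ have positive leading coefficient. Applying a non-zero polynomial preserves all signs or reverses all signs. We can thus multiply the $j$-th form by $p/p_j$ and add $(p/p_j)C$ to $C$. After this, the forms outside $\Lambda_0$ are $py-\ell_j(\bar x)$ for $1\le j\le k$.

Call the elements $\ell_j(\bar x)+c$, for $c\in C$, the *breakpoints* of $\bar x$. They form a non-empty hyperfinite set. The *position* of $u\in G$ is the family of signs of $u-\ell_j(\bar x)-c$, indexed by $(j,c)$. The forms outside $\Lambda_0$ test exactly the position of $py$. Put $M:=m\,p(b)$. Since ${}^*\mathbb Q$ is a field,

$$u'\equiv_M py\quad\text{implies}\quad u'=py'\ \text{ for some }y'\equiv_m y.\tag{10}$$

*Rounding.* Suppose that some breakpoint is $\le u$, and let $e$ be the greatest such. Put $r:=0$ if $u=e$. Otherwise let $r\in\{1,\dots,M\}$ satisfy $r\equiv_M u-e$. In the second case $u-e$ is a positive element of ${}^*\mathbb Z$ congruent to $r$, or it has a positive first coordinate. So $e<e+r\le u$, and no breakpoint lies in $(e,u]$. In both cases,

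$$e+r\le u,\qquad e+r\equiv_M u,\qquad e+r\text{ has the same position as }u.\tag{11}$$

*Proof of (i).* Here $n=0$ and the breakpoints are the elements of $C$. Let $y\in X\subseteq W$. Since $py\ge0$ and $0\in C$, we can round $u=py$. By eqs. (10) and (11), $e+r=py_0$ for some $y_0\le y$ that agrees with $y$ on the test. Hence every element of $X$ is at least as large as some element of
$$\{y_0\in X : py_0\in C+\{0,\dots,M\}\}.$$
This set is hyperfinite and non-empty, and its least element is the least element of $X$.

*Proof of (ii).* The projection is internal. Consider the test $(\Lambda',C',M)$ on $G^n$ given by
$$\Lambda':=\Lambda_0\cup\{\ell_i-\ell_j: 1\le i,j\le k\},\qquad C':=C\cup\big(C-C+\{-M,\dots,M\}\big).$$
Suppose that $\bar x$ and $\bar x'$ agree on it. For a breakpoint $e=\ell_j(\bar x)+c$, write $e'=\ell_j(\bar x')+c$. Then $e\equiv_M e'$. Moreover, for all breakpoints $e,f$ and all $0\le r\le M$, the elements $e+r-f$ and $e'+r-f'$ have the same sign.

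Let $(\bar x,y)\in X$ and $u=py$. We find $u'\equiv_M u$ whose position relative to $\bar x'$ is that of $u$ relative to $\bar x$.

- If $u$ is below all breakpoints of $\bar x$, choose $u'$ with the right residue among the $M$ elements just below the least breakpoint of $\bar x'$.
- Otherwise round $u$ to $e+r$ and take $u':=e'+r$. By eq. (11) and the previous paragraph, it has the right residue and position.

By eq. (10), $u'=py'$ with $y'\equiv_m y$. Then $(\bar x',y')$ agrees with $(\bar x,y)$ on the test for $X$, so it belongs to $X$. Thus $\bar x'$ lies in the projection whenever $\bar x$ does. ∎

A many-sorted structure is *tame* if its sorts, its relations and the graphs of its functions are tame sets. By Lem. 3(ii), every relation definable with parameters in a tame structure is tame.

**Lemma 4.** *Let the time sort of a tame structure be a lexicographically ordered subset of $W^r$. Suppose that it is the non-negative part of an ordered abelian group with least positive element $1$. Then the structure satisfies (Pr) and (Ind).*

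*Proof.* A non-empty definable set of times has a least element: minimise one coordinate after another, using Lem. 3. This gives (Ind).

For a time $t$ and a standard $n>0$, the least non-negative element of the form $t-nu$, with $u$ a time, is one of $0,\dots,n-1$. So the group has division with remainder by each standard $n$. By Presburger's theorem, every such discretely ordered abelian group is elementarily equivalent to $(\mathbb Z,0,1,+,<)$ [18, Sec. 3.1]. This gives (Pr). ∎

**Lists.** A proof in $\mathsf{PrI}$ uses (List$_n$) only for $n$ up to some $k\ge1$. Given a tame set $I\subseteq G$ of agents, interpret the list sort as the disjoint union of $I^0,\dots,I^k$ and one more element $\mathit{all}$. Every agent is a member of $\mathit{all}$, and no $\mathtt{size}$ atom holds of it. List terms longer than $k$ denote $\mathit{all}$. Coded in $G^{k+1}$ with tags and padding, this interpretation is tame and satisfies (List$_0$),…,(List$_k$).

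We use this interpretation, with $k$ arbitrary, in all the countermodels below.

### 4.3 Counting by Rows and by Columns

For $z\in{}^*\mathbb Z$ and $x\in G$, let $zx$ be the componentwise product. Put $B:=(1,0)$.

**Theorem 1.** *Let $b=a^2$, $N:=aB$ and $L:=bB$. Then $L>kN$ for every $k\in\mathbb N$, and there is a tame bijection $s:[0,L)\to[0,N)$. Consequently, for a function symbol $f$ on time, there is no $k\in\mathbb N$ for which $\mathsf{PrI}$ proves*
$$\forall N>0.\ \ f\text{ is not an injection from }[0,kN)\text{ into }[0,N).$$

*Proof.* The inequality holds because $a^2>ka$. We enumerate the array $[0,b)\times[0,B)$ in two ways.

*By rows.* The map $(z,y)\mapsto zB+y$ is a bijection onto $[0,bB)$. Indeed, for $x$ in this interval, $zB$ must be the greatest element of the hyperfinite set $\{zB:0\le z<b\}$ that is $\le x$. The map is tame because $\{(z,zB):0\le z<b\}$ is hyperfinite.

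*By columns.* The map $(z,y)\mapsto\lambda(y)+z$ is tame. Every $x=(q,w)\in G$ can be written uniquely as $\lambda(y)+z$ with $y\in G$ and $0\le z<b$, namely with $y=(q/a,\lfloor w/b\rfloor)$. Since $\lambda(1)=b$, we have $\lambda(y)\le x<\lambda(y+1)$. As $\lambda$ is increasing, $0\le y<B$ holds iff $0\le x<\lambda(B)=aB$. So the map is a bijection onto $[0,aB)$.

The required bijection is
$$s(zB+y):=\lambda(y)+z\qquad(0\le z<b,\ 0\le y<B).$$
For the last claim, take $W$ as the time sort, with one agent and one datum. Interpret $f$ as $s$, extended by $0$, and apply Lem. 4. ∎

Informally, $bB$ is the sum of $b$ copies of $B$, while $\lambda(B)$ is the sum of $B$ copies of $b$. The usual proof that these are equal uses multiplication as a function of both arguments, which the theory lacks.

## 5 Real-Time Distributed Systems

### 5.1 Leader Election in a Ring

**Theorem 2.** *Let $D$ be any term built from time variables, $0$, $1$ and $+$. Then $\mathsf{PrI}$ does not prove $\mathit{Deadline}(D)$. In particular, there is no time expression $D$ for which TPTL-DIST derives $\mathit{Deadline}(D)$.*

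*Proof.* Take $N$, $L$ and $s$ from Thm. 1, and let $W$ be the time sort. Set $F:=N$ and $T:=1$, and set all other time variables to $0$. The value of $D$ is then $kN+k'$ for standard $k,k'$, which is less than $L$.

*The ring.* The agents are the elements of $[0,N)$ in their usual order, so the greatest is $g=N-1$. The atom $\mathtt{slot}(i)$ holds exactly at time $i$. Hence $\mathit{Frame}$ holds. The data are $\mathtt{Slot}$ and two tagged copies of the agents, which interpret $\mathtt{Propose}$ and $\mathtt{Elected}$. Computing modulo $L$ in $[0,L)$, put
$$\mathtt{nhbr}(i):=s\big(s^{-1}(i)+1\big),\qquad \mathit{dist}(j,i):=s^{-1}(i)-s^{-1}(j).$$
These functions are tame, and $\mathtt{nhbr}$ is a bijection. By induction on the distance from one of its members, every non-empty tame set closed under $\mathtt{nhbr}$ contains all agents. The list $\mathit{all}$ contains every agent. So the four structural formulas of $\mathit{Ring}$ hold.

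*The run.* Put $\delta(i):=\mathit{dist}(g,i)$ and
$$\mathit{best}(i,t):=\max\{j:\mathit{dist}(j,i)\le t\}.$$
The maximum exists by Lem. 3(i), applied to the elements $g-j$. At time $t$, agent $i$ sends to $[\mathtt{nhbr}(i)]$ the message

- $\mathtt{Propose}(\mathit{best}(i,t))$, if $t<\delta(i)+L$;
- $\mathtt{Elected}(g)$, if $\delta(i)+L\le t<\delta(i)+2L$.

Each message is received one time unit later. All agents are correct, and nothing else happens. The structure is tame, so Lem. 4 applies. Eqs. (5)–(7) hold by construction, and eq. (1) holds because $\mathit{best}(i,0)=i$.

To check eqs. (2)–(4), let $i=\mathtt{nhbr}(j)$ and consider the message that $j$ sends at time $t$. For $k\ne i$ we have $\mathit{dist}(k,i)=\mathit{dist}(k,j)+1$, so
$$\mathit{best}(i,t+1)=\max\big(i,\mathit{best}(j,t)\big).\tag{12}$$
Also $\mathit{dist}(i,j)=L-1$, which is the largest possible distance. Therefore
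$$\mathit{best}(j,t)=i\quad\text{iff}\quad i=g\ \text{ and }\ t\ge L-1.\tag{13}$$

Suppose that $i\ne g$. Then $\delta(i)=\delta(j)+1$, so $i$ sends at $t+1$ the same kind of message as it receives. Eq. (4) follows, eq. (2) follows from eq. (12), and eq. (3) is vacuous by eq. (13).

Suppose that $i=g$. Then $\delta(i)=0$ and $\delta(j)=L-1$, and there are three cases.

- If $t<L-1$, then $g$ receives a smaller proposal and sends $\mathtt{Propose}(g)$.
- If $L-1\le t<2L-1$, then $g$ receives its own proposal and sends $\mathtt{Elected}(g)$.
- Any later message is $\mathtt{Elected}(g)$, which requires nothing of $g$.

Thus $\mathit{Ring}$ holds. By eq. (13), no agent receives its own proposal before time $L$, so the conclusion of $\mathit{Deadline}(D)$ fails. ∎

The countermodel has further properties that one might hope to use in a derivation. Each time below $F$ is the slot of exactly one agent, and identifiers are ordered as slots are. No message is sent unless the algorithm requires it, and none is received unless it was sent. Induction along the ring holds for every formula. Thm. 2 therefore remains true when all of these are added as hypotheses.

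### 5.2 Quorum Intersection

The pulling mechanism of Pistis [3] relies on the intersection of two quorums [1, Sec. 4.1]. In [1] quorum sizes are numerals. For a symbolic size, let $\mathit{Quorum}(d)$ state that the event $d$ happens at every time below $F$, and never twice at the same agent:
$$\Box\,x\cdot\big(x<F\to\exists i.\,\mathtt{internal}(i,d)\big)\ \wedge\ \forall i.\,\Box\big(\mathtt{internal}(i,d)\to\neg{\blacktriangleleft}\,\mathtt{internal}(i,d)\big).$$

**Corollary 1.** *The following sequent is valid over $\mathbb N$, but it is not provable in $\mathsf{PrI}$, and hence not derivable in TPTL-DIST:*
$$\mathit{Frame},\ 0<F,\ \mathit{Quorum}(d_1),\ \mathit{Quorum}(d_2)\ \vdash\ \exists i.\ \Diamond\,\mathtt{internal}(i,d_1)\wedge\Diamond\,\mathtt{internal}(i,d_2).$$

*Proof.* Over $\mathbb N$ there are at most $F$ agents, and each quorum has at least $F>0$ members. So both quorums contain every agent.

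For the countermodel, take the times, agents and slots of Thm. 2, with two new data $d_1,d_2$. At each time $x<N$, let $d_1$ happen at agent $s(x)$ and $d_2$ at agent $s(N+x)$. Since $2N<L$ and $s$ is injective, the hypotheses hold and the quorums are disjoint. ∎

### 5.3 Heartbeats

Our last example needs no quantifiers. Let $h_1,h_2,h_3$ be the atoms $\mathtt{internal}(i,d_c)$ for $c=1,2,3$, where $i$ and the $d_c$ are constants. The following formula states that $h$ repeats with period $P$ once it has started:
$$\mathit{Beat}(h,P):=\ 0<P\ \wedge\ \Box\,x\cdot\Big(h\to\Box\,y\cdot\big(x<y\wedge y\le x+P\to(h\leftrightarrow y=x+P)\big)\Big).$$

**Theorem 3.** *Let $P_1,P_2,P_3$ be time variables. The following sequent is valid over $\mathbb N$, but it is not provable in $\mathsf{PrI}$, and hence not derivable in TPTL-DIST:*
$$
\begin{aligned}
&\mathit{Beat}(h_1,P_1),\ \mathit{Beat}(h_2,P_2),\ \mathit{Beat}(h_3,P_3),\\
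&\Diamond(h_1\wedge h_2),\ \Diamond(h_1\wedge h_3),\ \Diamond(h_2\wedge h_3)\ \vdash\ \Diamond(h_1\wedge h_2\wedge h_3).
\end{aligned}
$$

*Proof.* Over $\mathbb N$, each $h_c$ holds on an infinite arithmetic progression. The general Chinese remainder theorem states that finitely many congruences have a common solution if every two of them do [19]. They then have arbitrarily large common solutions, which proves validity.

*A homomorphism between consecutive moduli.* We now use Sec. 4.1 and Sec. 4.2 with $b=a+1$. Put $U:=(1,a)$ and $V:=U+1=(1,b)$. Then
$$\lambda(U)=(a,ab)=aV.$$
Let $Z_U$ be $[0,U)$ with addition modulo $U$, and define $Z_V$ likewise. These are tame groups. By Łoś's theorem, $[0,U)$ contains exactly one element of each coset of ${}^*\mathbb Z\,U$ in $G$, so $Z_U\cong G/{}^*\mathbb Z\,U$. The same holds for $V$.

Since $\lambda$ maps ${}^*\mathbb Z\,U$ into ${}^*\mathbb Z\,V$, it induces a homomorphism $\eta:Z_U\to Z_V$, and $\eta(1)=b\ne0$. The value $\eta(x)$ is the unique $y\in[0,V)$ such that $\lambda(x)-y$ lies in the hyperfinite set $\{zV:0\le z\le a\}$. So $\eta$ is tame.

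*Time.* Let $H:=G\times[0,V)\times[0,U)$, ordered lexicographically. Add triples as mixed-radix numerals:
$$(w,y,x)+(w',y',x'):=(w+w'+\varepsilon',\ \ y+y'+\varepsilon-\varepsilon'V,\ \ x+x'-\varepsilon U),$$
where the carries $\varepsilon,\varepsilon'\in\{0,1\}$ bring the last two digits into range. This is an ordered abelian group with tame addition and least positive element $(0,0,1)$. We take its non-negative part as the time sort, so Lem. 4 applies.

Define tame maps $\chi_1:H\to Z_U$ and $\chi_2:H\to Z_V$ by
$$\chi_1(w,y,x):=x,\qquad\chi_2(w,y,x):=(x-y)\bmod V.$$
Both are homomorphisms. For $\chi_2$, the carries change $x-y$ by $-\varepsilon(U+1)+\varepsilon'V$, which is a multiple of $V$. The pair $(\chi_1,\chi_2)$ takes every value in $Z_U\times Z_V$ at some time $(0,y,x)$. Put $\chi_3:=\chi_2-\eta\circ\chi_1$.

*The run.* Take one agent and three data. At time $t$, let $h_1$ hold iff $\chi_1(t)=0$, let $h_2$ hold iff $\chi_2(t)=0$, and let $h_3$ hold iff $\chi_3(t)=b$.

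The kernel of each $\chi_c$ is tame and contains $(1,0,0)$. It therefore has a least positive element, which we take as $P_c$. If $h_c$ holds at $t$, then it holds at $t+P_c$ and at no time strictly in between. So $\mathit{Beat}(h_c,P_c)$ holds.

The pairs $\{h_1,h_2\}$, $\{h_1,h_3\}$ and $\{h_2,h_3\}$ coincide when $(\chi_1,\chi_2)$ equals $(0,0)$, $(0,b)$ and $(-1,0)$, respectively. But $h_1\wedge h_2$ implies $\chi_3=0\ne b$, so the three heartbeats never coincide. ∎

## 6 Recovering the Deadline

The calculus quantifies over lists, but it has no rule for extending a list given by a variable. The following axiom supplies one, and it is valid in the semantics of [1]:
$$\forall A.\,\forall i.\,\exists A'.\,\forall j.\ \big(j\in A'\leftrightarrow j\in A\vee j=i\big).\tag{Cons}$$

**Theorem 4.** *$\mathsf{PrI}+\mathrm{(Cons)}$ proves $\mathit{Deadline}(F)$.*

*Proof.* Apart from its two uses of (Fin), the proof of Lem. 1 is first-order reasoning about order and addition. It thus suffices to prove (Fin) for definable $R$, assuming $\mathit{Frame}$. We adapt Tarski's characterisation of finite sets by minimal subsets [20].

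Let $I_x$ be the definable class of agents with a slot before time $x$. Then $I_0$ is empty. Since $T>0$, eq. (8) shows that $I_F$ contains every agent, and eq. (9) shows that $I_{x+1}\setminus I_x$ has at most one member.

*Every definable class $K$ of agents is the class of members of a list.* By induction on $x$, this holds for $K\cap I_x$. The base case uses the empty list, and the step uses (Cons). Now take $x=F$.

*Every non-empty definable family $\mathcal F$ of lists has a member that is minimal under inclusion.* We show by induction on $x$ that some $S\in\mathcal F$ makes $S\cap I_x$ minimal. Any $S$ works for $x=0$. Suppose that $S$ works for $x$ but not for $x+1$, and take $S'\in\mathcal F$ with $S'\cap I_{x+1}\subsetneq S\cap I_{x+1}$. Minimality gives $S'\cap I_x=S\cap I_x$, so $S'$ omits the one new agent. Hence $S'$ works for $x+1$. Again take $x=F$.

Now let $R$ satisfy the hypotheses of (Fin), and write $R[S]$ for the image of $S$. If the conclusion fails, then the list of all agents belongs to
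$$\mathcal F:=\{S:R[S]\subsetneq S\}.$$
Take a minimal $S\in\mathcal F$, and let $S'$ be a list for $R[S]$. Then $R[S']\subseteq R[S]=S'$. Choose $i\in S\setminus S'$ and $j$ with $R(i,j)$. We have $j\in S'$. Since $i$ is the only agent related to $j$, we also have $j\notin R[S']$. So $S'\in\mathcal F$ and $S'\subsetneq S$, a contradiction. ∎

The axiom does not repair Thm. 3. That countermodel has a single agent, so it already satisfies (Cons), with $A'=\mathit{all}$.

## 7 Conclusion

For rings of symbolic size, the soundness theorem of TPTL-DIST has no converse, even up to a constant factor in the deadline. Leader election finishes within one frame in every world structure, and the calculus cannot show that it finishes within any fixed number of frames. Adding Presburger arithmetic does not help. In the first-order theory $\mathsf{PrI}$, one axiom on lists restores the exact bound.

Two directions remain. First, our model refutes linear deadlines, which are all that time expressions can state. We do not know whether a quadratic deadline, specified through auxiliary periodic events, is also underivable. Second, we proved Thm. 4 for $\mathsf{PrI}+\mathrm{(Cons)}$ only. Turning it into a sequent derivation and mechanising it would give the first step towards automating the election example with its deadline.

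## AI Disclosure

This paper was written by an AI system. Its proofs have not been machine-checked.
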